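# Self-Domination in Semi-Implicit Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-implicit variational inference (SIVI) estimates the variational density at a sample by averaging $K+1$ conditional densities, one of which generated the sample. We ask what share of this average belongs to the generating term after training. Let $\lambda<1$ be the smallest curvature of the posterior relative to a Gaussian conditional, and suppose it is nearly attained in many more than $\log K$ directions. We prove that the expected share is $\max\{1-\lambda,1/(K+1)\}+o(1)$ at every local maximizer of the surrogate evidence lower bound (ELBO). Past a threshold, additional samples therefore do not reduce it. For large $K$, the generating term takes almost all of the weight on a fraction $1-\lambda$ of the draws and almost none on the others. As a result, the two bounds that sandwich the ELBO move apart as $K$ grows. In the high-dimensional limit, the surrogate falls short of the ELBO by an explicit multiple of $\sqrt{\log K}$, while the excess of the upper bound tends to $\log(1/\lambda)$. We also give nonasymptotic bounds for general posteriors, and show that a small share certifies that the variance of a Gaussian posterior is not much underestimated.

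## 1. Introduction

Variational inference (VI) approximates a posterior by maximizing the evidence lower bound (ELBO) over a family of distributions. Semi-implicit VI (SIVI), due to Yin & Zhou (2018), enlarges the family by drawing the parameter $\psi$ of an explicit conditional $q(z\mid\psi)$ from a flexible mixing distribution. The marginal density of $z$ is then intractable. It is replaced by an average of $K+1$ conditional densities: the *self term*, whose parameter generated $z$, and $K$ terms with fresh parameters. Keeping the self term gives the lower bound on the ELBO that is used for training. Dropping it gives an upper bound.

The two bounds are close only if the self term is a small part of the average. For a fixed mixing distribution, the law of large numbers makes it so as $K\to\infty$. However, the mixing distribution is trained, and it changes with $K$. Yin & Zhou (2018, Section 3.3) argue informally that training prevents the self term from dominating: domination would switch off the regularizer, the mixing distribution would collapse, and all terms would become equal. Sobolev & Vetrov (2019) expect instead that fresh parameters rarely explain $z$ in high dimensions. Neither argument says where training ends up.

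We show that it ends up at a balance between these two effects, and that the balance is set by the posterior and not by $K$. Suppose, for example, that the posterior consists of many independent Gaussian pairs with correlation $\rho>0$, and that the conditional has the covariance found by mean-field VI (MFVI). Then the expected share of the self term tends to $\rho$ whenever $K+1\ge1/\rho$ and $K$ is subexponential in the dimension.

We make three contributions: 1) a nonasymptotic lower bound on the share of the self term, for exponential family conditionals and with no convexity assumption; 2) its exact high-dimensional limit at every local maximizer for Gaussian conditionals, together with the gaps of both bounds; and 3) a certificate that turns the share, which is observed during training, into a lower bound on the inferred covariance.

## 2. The Self-Weight

### 2.1. The Two Bounds

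Let $\mu$ be the mixing distribution and $h(z)=\int q(z\mid\psi)\,\mu(d\psi)$. Fix $K\ge1$ and write $n=K+1$. Draw $\psi_0,\dots,\psi_K$ independently from $\mu$, draw $z\sim q(\cdot\mid\psi_0)$, and set

$$q_k=q(z\mid\psi_k),\qquad S=\sum_{k=0}^Kq_k,\qquad w_k=q_k/S.$$

The ELBO $\mathcal L$ and its two bounds (Yin & Zhou, 2018; Molchanov et al., 2019) are

$$\underline{\mathcal L}_K=\mathbb E\log\frac{p(x,z)}{S/n}\ \le\ \mathcal L=\mathbb E\log\frac{p(x,z)}{h(z)}\ \le\ \bar{\mathcal L}_K=\mathbb E\log\frac{p(x,z)}{(S-q_0)/K}.$$

We call $w_0$ the *self-weight* and write

$$\omega=\mathbb E\,w_0,\qquad \tau(\psi)=\mathbb E[1-w_0\mid\psi_0=\psi].$$

Let $V(\psi)=\mathrm{KL}(q(z\mid\psi)\,\|\,p(z\mid x))$ be the loss of vanilla VI, which we assume is finite and twice continuously differentiable. Then

$$\underline{\mathcal L}_K=\log p(x)-\mathbb EV(\psi_0)+\mathbb E\log(nw_0),\qquad \bar{\mathcal L}_K-\underline{\mathcal L}_K=\mathbb E\log\frac{K}{n(1-w_0)}.\tag{1}$$

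Thus the self-weight determines both the regularizer and the width of the sandwich.

### 2.2. Local Maximizers and Relative Curvature

We place no parametric restriction on $\mu$, which idealizes a flexible neural sampler. We call $\mu$ a *local maximizer* if $\underline{\mathcal L}_K(\mu)$ is finite and, for some $t_0>0$, cannot be increased by replacing $\psi\sim\mu$ with $\psi+b$. Here $b$ is any random vector, possibly dependent on $\psi$, with $|b|\le t_0$. This includes all global maximizers and all local maximizers in a Wasserstein distance.

Throughout, $q(z\mid\psi)$ is a minimal exponential family whose natural parameter $\psi$ ranges over an open set. Denote its score by $y=\nabla_\psi\log q(z\mid\psi)$ and its Fisher information by $F(\psi)$. The *relative curvatures*

$$\lambda_1(\psi)\le\lambda_2(\psi)\le\cdots$$

are the eigenvalues of $F^{-1/2}\,\nabla^2V\,F^{-1/2}$.

The main case is the *Gaussian conditional* $\mathcal N(\psi,\xi)$ on $\mathbb R^d$, whose mean is mixed and whose covariance $\xi$ is not. Unless stated otherwise, we use coordinates in which $\xi=I$. For a Gaussian posterior with precision $\Lambda$, the relative curvatures are the eigenvalues of $\xi^{1/2}\Lambda\xi^{1/2}$. A value below one marks a direction in which the conditional is too narrow.

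## 3. Optimization and the Self-Weight

We first bound the self-weight from below by second-order optimality. We then use first-order optimality to show that the bound is attained. The proofs are in Appendix A.

### 3.1. A Lower Bound

Let $\tilde y=F^{-1/2}y$. Let $\kappa(\psi)$ be the smallest constant such that $\mathrm{Var}(\tilde y^\top A\tilde y)\le\kappa(\psi)\|A\|_F^2$ for all symmetric $A$. If the conditional factorizes over blocks $b$, expanding the variance gives $\kappa\le\max\{2,\max_b\mathbb E|\tilde y_b|^4\}$. This does not grow with the number of blocks.

**Theorem 1.** *At any local maximizer, for $\mu$-almost every $\psi$,*

$$\sum_j\big(\tau(\psi)-\lambda_j(\psi)\big)_+^2\le\kappa(\psi)\,(2+\log n)^2.$$

*For the Gaussian conditional, moreover,*

$$\sum_j\big(\tau(\psi)-\lambda_j(\psi)\big)_+\le8\log n.\tag{2}$$

In particular, if a Gaussian conditional has $\lambda_r(\psi)\le\lambda$ for all $\psi$, then

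$$\omega\ge1-\lambda-\frac{8\log(K+1)}{r}.\tag{3}$$

This holds whether $\xi$ was fixed or learned. The first inequality also covers gamma and beta conditionals, and Gaussians whose variances are mixed.

### 3.2. The Exact Limit

Consider a sequence of problems with Gaussian conditionals. The dimension, the posterior and $K$ may all vary along the sequence, while $\lambda\in(0,1)$ is fixed.

**Assumption A.** $V$ is convex with minimizer $\psi^*$. There are $\delta\to0$ and integers $r$ with $(\log n)/r\to0$ such that

$$\lambda-\delta\le\lambda_1(\psi)\le\lambda_r(\psi)\le\lambda+\delta\qquad\text{whenever }|\psi-\psi^*|\le3\lambda^{-1}\sqrt{\log n}.$$

The posterior need not be Gaussian or factorized. To describe the limit, let $L_k=e^{\sqrt s\,g_k-s/2}$, where the $g_k$ are independent standard normals, and put

$$m_K(s)=\mathbb E\,\frac{L_0(L_1+\dots+L_K)}{L_0+L_1+\dots+L_K}.$$

This function decreases strictly from $K/(K+1)$ to $0$. Let $s_K$ solve $m_K(s_K)=\lambda$ if $\lambda<K/(K+1)$, and let $s_K=0$ otherwise.

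**Theorem 2.** *Under Assumption A, every sequence of local maximizers satisfies*

$$\omega=\max\Big\{1-\lambda,\ \frac1{K+1}\Big\}+o(1).\tag{4}$$

*(i) If $K$ is fixed, the Gram matrix of $\psi_0-\psi^*,\dots,\psi_K-\psi^*$ converges in probability to $s_KI$.*

*(ii) If $K\to\infty$, then $w_0$ converges in distribution to $\mathrm{Bernoulli}(1-\lambda)$, and $|\psi_0-\psi^*|^2/(2\log K)\to1$ in $L^1$.*

For fixed $K$, the regularizer prevents degeneracy in the limit exactly when $K>\lambda/(1-\lambda)$. Beyond that point, the optimizer responds to additional samples by moving the components apart until the self-weight is back at $1-\lambda$.

For large $K$, learning a diagonal covariance does not change the answer.

**Theorem 3.** *Let the posterior be Gaussian, with coordinates scaled so that its precision $\Lambda$ has unit diagonal. Suppose that $K\to\infty$, and that the $r$ smallest eigenvalues of $\Lambda$ tend uniformly to $\lambda\in(0,1)$, where $(\log n)/r\to0$. Let $\xi$ be diagonal, let $\mu$ be a local maximizer for $\xi$, and suppose $\partial\underline{\mathcal L}_K/\partial\xi_{jj}=0$ for all $j$. Then the conclusions of Theorem 2(ii) hold, with distances measured after whitening by $\xi$.*

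### 3.3. The Gaps of the Two Bounds

Write $\bar L_m=(L_1+\dots+L_m)/m$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Proposition 1.** *In the settings of Theorems 2(ii) and 3, $\mathcal L-\underline{\mathcal L}_K\to\infty$. In the setting of Theorem 2(i), with $s=s_K$,*

$$\mathcal L-\underline{\mathcal L}_K\to a_K:=\mathbb E[\bar L_{K+1}\log\bar L_{K+1}],\qquad\bar{\mathcal L}_K-\mathcal L\to b_K:=-\mathbb E\log\bar L_K.$$

*As $K\to\infty$, with $\zeta=\Phi^{-1}(1-\lambda)$, these limits satisfy*

$$a_K\sim\big[(1-\lambda)\zeta+\varphi(\zeta)\big]\sqrt{2\log K},\qquad b_K\to\log(1/\lambda).$$

Both bounds tighten with $K$ when $\mu$ is held fixed. At the trained $\mu$, neither gap vanishes, and the ELBO eventually lies much closer to the upper bound than to the surrogate that was optimized.

### 3.4. A Certificate for the Variance

Write $p(z\mid x)\propto e^{-U(z)}$ and define $\Theta=\mathbb E_{z\sim h}[\nabla U(z)\,z^\top]$. This matrix equals $I$ when $h$ is the posterior. The next result holds for every $d$ and $K$.

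**Proposition 2.** *Let the conditional be Gaussian and let $U$ have a bounded continuous Hessian. At any local maximizer with a finite second moment, $\Theta$ is symmetric and its eigenvalues $\theta_j$ satisfy*

$$\min_j\theta_j\ge1-2\omega\log(e/\omega),\qquad\sum_j(1-\omega-\theta_j)_+^2\le\tfrac12.$$

*If the posterior is Gaussian with covariance $\Sigma$, then $h$ has the correct mean and*

$$\mathrm{Cov}_h(z)\succeq\big[1-2\omega\log(e/\omega)\big]\,\Sigma.$$

The densities that define $w_0$ are computed at every training step, so $\omega$ can be estimated at no extra cost.

## 4. Related Work

Molchanov et al. (2019) show that $\underline{\mathcal L}_K$ increases with $K$ and is an average of ELBOs of finite mixtures. Its regularizer is the InfoNCE bound with a known conditional, which is at most $\log(K+1)$ (van den Oord et al., 2018; Poole et al., 2019). That cap limits the value of the objective but does not determine the weights or the gaps at an optimum. Plummer (2025) proves $\Gamma$-convergence and bias bounds as $K\to\infty$ for a fixed model, under uniform stability and moment conditions. Other work tightens or replaces the surrogate (Sobolev & Vetrov, 2019; Titsias & Ruiz, 2019; Yu & Zhang, 2023). We know of no earlier result that determines the self-weight or the gaps at a trained mixing distribution in high dimensions.

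Weight collapse is well understood for a given proposal (Bengtsson et al., 2008; Chatterjee & Diaconis, 2018), including in importance weighted VI (Daudel et al., 2023). The limit in Theorem 2(i) is classical orthogonal signaling (Gallager, 1968). Its transition at $s=2\log K$ is that of the random energy model (Derrida, 1981), and the truncation in the proof of Proposition 1 is standard there (Ben Arous et al., 2005). The new point is that optimization drives every local maximizer into this transition and fixes its position within it.

Several of our tools have precedents. Testing optimality by splitting a component is used in deterministic annealing (Rose et al., 1990), and resembles the second-order analysis of low-rank semidefinite programs (Journée et al., 2010). Chen et al. (2020) analyze local optima of the Gaussian mixture likelihood, and Huix et al. (2024) study the gradient and Hessian of fixed-variance mixture VI. Inequality (10) is a bound on exponential weights of the type found in Leung & Barron (2006).

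## 5. Examples

All numbers below are evaluations of the theorems. No simulations are involved.

### 5.1. Correlated Pairs

Let the posterior consist of $r$ independent Gaussian pairs with correlation $\rho\in(0,1)$, and let $\xi$ be the MFVI covariance. The relative curvatures are $1\pm\rho$. Hence $\omega=\max\{\rho,1/(K+1)\}+o(1)$ when $\log n=o(r)$.

The effect is present at ordinary sizes. For $\rho=0.9$ and $r=K=1000$, inequality (3) gives $\omega\ge0.84$ at every local maximizer. On average, the thousand fresh terms together hold at most $16\%$ of the weight.

### 5.2. Bayesian Linear Regression

Take an $N\times d$ design with independent standard normal entries, a flat prior, a known noise variance, and $d/N\to c\in(0,1)$. Let $\xi$ be the MFVI covariance. Almost surely, the smallest relative curvature tends to $(1-\sqrt c)^2$ (Bai & Yin, 1993), and a positive fraction of the curvatures lie within any fixed distance of it (Marchenko & Pastur, 1967). For $\log n=o(d)$ we obtain

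$$\omega=\max\{2\sqrt c-c,\ 1/(K+1)\}+o(1).$$

With ten observations per coefficient, the limit is about $0.53$ for every $K\ge1$.

### 5.3. Bayesian Logistic Regression

Take any $N$ observations in dimension $d>N$, the prior $\mathcal N(0,\alpha^{-1}I)$, and $\xi=\sigma^2I$ with $\alpha\sigma^2<1$. The likelihood adds to $\nabla^2V$ a positive semidefinite matrix of rank at most $N$. Thus Theorem 2 applies with $\lambda=\alpha\sigma^2$ whenever $\log n=o(d-N)$, whatever the data are.

## 6. Conclusions

In high dimensions, the share of the self term in trained SIVI is set by the mismatch between the conditional and the posterior. A subexponential increase in $K$ does not remove it or close the sandwich. Some restriction on $K$ is necessary: if $\nabla^2V\succeq\lambda I$ and $\log K\gg d$, then $\omega\to0$, as noted after the proof of Theorem 2.

Our results concern local maximizers over unrestricted mixing distributions. They do not describe the training dynamics of a particular network. For non-Gaussian conditionals, for mixed variances, and for a learned covariance at fixed $K$, we prove the lower bound of Theorem 1 but not a matching limit.

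# Supplementary Material

## A. Proofs

We use two consequences of exchangeability. Let $f_0(\psi_{0:K},z)$ be symmetric in $\psi_{1:K}$, and let $f_k$ be obtained from it by swapping $\psi_0$ and $\psi_k$. Then

$$\mathbb Ef_0=\mathbb E\sum_kw_kf_k,\tag{5}$$

since both sides equal $n^{-1}\sum_k\mathbb E\int q_kf_k\,dz$. Similarly, $\mathbb E[nf(z)/S]\le1$ for every probability density $f$. Hence, for $c>0$,

$$\mathbb E\big[w_0\,;\ q_0\le cnf(z)\big]\le c.\tag{6}$$

We write $\mathbb E_\psi$ for expectation given $\psi_0=\psi$.

*Proof of Theorem 1.* Define the symmetric function $J(\psi_{0:K})=\sum_k\int q_k\log w_k\,dz$. By (1),

$$\underline{\mathcal L}_K=\text{const}-\mathbb EV+\mathbb EJ/n.$$

Exponential families allow differentiation under the integral. With $y_k$ the score at $\psi_k$, and $F=F(\psi_0)$,

$$\nabla_0J=\int q_0\,y_0\log w_0,\qquad\nabla_1\nabla_0J=-\int\frac{q_0q_1}S\,y_0y_1^\top,$$

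$$\nabla_0^2J=\int q_0\big[(y_0y_0^\top-F)\log w_0+(1-w_0)y_0y_0^\top\big].$$

For every configuration $\psi_{0:K}$ we have $\int q_0/w_0=n$. Markov's inequality gives $P(-\log w_0>\log n+u)\le e^{-u}$, so $\|\log w_0\|_{L^2(q_0)}\le2+\log n$. Also $q_0q_1/S\le\sqrt{q_0q_1}$. These derivatives are therefore bounded when the differentiated arguments lie in a compact set, uniformly in the other arguments.

Take a vector $v$ and a Borel subset $A$ of a compact set of parameters. Perturb $\psi$ to $\psi+t1_A(\psi)v$. The first derivative of the objective at $t=0$ must vanish. Next, multiply this perturbation by an independent random sign. The mixed derivatives then average to zero, and the second derivative must be nonpositive. Varying $A$, and $v$ over a countable dense set, gives for $\mu$-almost every $\psi$

$$\nabla V(\psi)=\mathbb E_\psi\nabla_0J,\qquad\nabla^2V(\psi)\succeq\mathbb E_\psi\nabla_0^2J.\tag{7}$$

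The second condition can be written as

$$F^{-1/2}\nabla^2VF^{-1/2}\succeq\tau I+R,\qquad R=\mathbb E_\psi\big[(\tilde y\tilde y^\top-I)(1-w_0+\log w_0)\big].$$

Since $|1-w_0+\log w_0|\le|\log w_0|$, the Cauchy–Schwarz inequality gives

$$\|R\|_F^2=\mathbb E_\psi\big[(\tilde y^\top R\tilde y-\operatorname{tr}R)(1-w_0+\log w_0)\big]\le\sqrt\kappa\,\|R\|_F\,(2+\log n).$$

In an eigenbasis of the relative curvatures, $\tau-\lambda_j\le-R_{jj}$. This proves the first claim.

For the Gaussian conditional, the score is $\varepsilon=z-\psi_0\sim\mathcal N(0,I)$. Put

$$\bar\psi=\sum_kw_k\psi_k,\qquad C=\sum_kw_k(\psi_k-\bar\psi)(\psi_k-\bar\psi)^\top.$$

Then $\nabla_z\log w_0=\psi_0-\bar\psi$ and $\nabla_z\bar\psi=C$. Gaussian integration by parts turns (7) into

$$\nabla V(\psi)=\mathbb E_\psi[\psi_0-\bar\psi],\tag{8}$$

$$\begin{aligned}\nabla^2V(\psi)&\succeq\mathbb E_\psi[(1-w_0)\varepsilon\varepsilon^\top-C]\\&=\tau I-\mathbb E_\psi\big[(1-w_0)C+w_0(\psi_0-\bar\psi)(\psi_0-\bar\psi)^\top\big].\end{aligned}\tag{9}$$

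Let $\Delta_k=\psi_k-\psi_0$. The last expectation is positive semidefinite, and its trace is at most $X:=\mathbb E_\psi\sum_kw_k|\Delta_k|^2$. Thus (2) follows once we show

$$X\le8\log n.\tag{10}$$

It suffices to prove this with all of $\psi_{0:K}$ fixed. Let $W=\mathbb E\sum_kw_k\langle\varepsilon,\Delta_k\rangle$ and $H=-\mathbb E\sum_kw_k\log w_k\ge0$. Since

$$\log w_k\le\log(q_k/q_0)=\langle\varepsilon,\Delta_k\rangle-|\Delta_k|^2/2,$$

we have $W\ge X/2-H$. The Gibbs variational inequality and Jensen's inequality give

$$\frac W2-\frac X8+H\le\mathbb E\log\sum_ke^{\langle\varepsilon,\Delta_k\rangle/2-|\Delta_k|^2/8}\le\log n.$$

Together these give $X/8+H/2\le\log n$. □

From here on the conditional is Gaussian and $\mu$ has a finite second moment. Set $M=\mathbb EC$. By (5) and (8), a local maximizer satisfies

$$M=\mathbb E[(\psi_0-\bar\psi)\psi_0^\top]=\mathbb E[\nabla V(\psi_0)\psi_0^\top].\tag{11}$$

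The following lemma supplies the inequality opposite to Theorem 1. Write $q=q(z\mid\psi)$ inside integrals over $\mu$, and define

$$\pi(z,t)=\int e^{-tq}\,d\mu,\qquad f_a(z,t)=\int\psi\,q^ae^{-tq}\,d\mu\quad(a=1,2).$$

**Lemma 1.** *For every coordinate $j$ and every constant $\beta$,*

$$M_{jj}\le\mathbb E[(1-w_0)(\psi_{0j}-\beta z_j)^2].\tag{12}$$

*Moreover,*

$$\operatorname{tr}M=\mathbb E[\tau(\psi_0)|\psi_0|^2]-Q,\qquad Q=K\int\!\!\int_0^\infty\pi^{K-1}|f_1|^2\,dt\,dz\ge0.\tag{13}$$

*Proof.* Let $u_k=\psi_{kj}-\beta z_j$. By (5),

$$M_{jj}=\mathbb E\Big[u_0\Big(u_0-\sum_kw_ku_k\Big)\Big]=\mathbb E[(1-w_0)u_0^2]-K\,\mathbb E\int\frac{q_0q_1}S\,u_0u_1\,dz.$$

The last integral converges absolutely by Cauchy–Schwarz. Substitute $1/S=\int_0^\infty e^{-tS}dt$ and use the independence of the $\psi_k$. The subtracted term becomes

$$K\int\!\!\int_0^\infty\pi^{K-1}\Big(\int(\psi_j-\beta z_j)\,qe^{-tq}\,d\mu\Big)^2dt\,dz\ge0.$$

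This proves (12). Summing over $j$ with $\beta=0$ gives (13). □

*Proof of Theorem 2.* Translate so that $\psi^*=0$. By (8) and (10), $|\nabla V|\le\sqrt{8\log n}$ almost surely. Outside the ball in Assumption A, convexity gives $|\nabla V|\ge3(1-\delta/\lambda)\sqrt{\log n}$. Hence $\mu$ is eventually supported in that ball.

Put $s=\mathbb E|\psi_0|^2$. By (2) and (11), there is $\delta'\to0$ such that

$$\tau\le\lambda+\delta'\ \text{ almost surely},\qquad\operatorname{tr}M\ge(\lambda-\delta')s.\tag{14}$$

Substituting in (13) gives

$$\mathbb E\big[(\lambda+\delta'-\tau(\psi_0))\,|\psi_0|^2\big]+Q\le2\delta's,\tag{15}$$

where both terms on the left are nonnegative. Let $\gamma$ be the $\mathcal N(0,I)$ density, and let $\ell_\psi(z)=q(z\mid\psi)/\gamma(z)=e^{\langle z,\psi\rangle-|\psi|^2/2}$.

**Part (ii).** This part uses Assumption A only through (14).

*Step 1: the radius from below.* For $\eta\in(0,1)$, let $A_\eta=\{|\psi_0|^2\le2(1-\eta)\log n\}$. Given $\psi_0$, the variable $\log\ell_{\psi_0}(z)$ is normal with mean $|\psi_0|^2/2$ and variance $|\psi_0|^2$. On $A_\eta$, it exceeds $(1-\eta/2)\log n$ with probability at most $n^{-\eta^2/16}$. Applying (6) with $f=\gamma$ gives, for every $\mu$,

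$$\mathbb E[w_0;A_\eta]\le n^{-\eta/2}+n^{-\eta^2/16}.\tag{16}$$

The left side is at least $(1-\lambda-\delta')P(A_\eta)$. Thus $P(A_\eta)\to0$.

*Step 2: the radius from above.* Let

$$G=\Big(\max_{k\ge1}\langle\varepsilon,\psi_k/|\psi_k|\rangle-\sqrt{2\log n}\Big)_+,$$

with $0/0=0$. A union bound gives $P(G>u)\le e^{-u^2/2}$, so $\mathbb EG^2\le2$. Integration by parts gives

$$\operatorname{tr}M=\mathbb E\langle\varepsilon,\bar\psi\rangle\le\sqrt s+\mathbb E\Big[\big(\sqrt{2\log n}+G\big)\sum_{k\ge1}w_k|\psi_k|\Big].$$

By the symmetry of $q_0q_1/S$,

$$\mathbb E\sum_{k\ge1}w_k|\psi_k|=\mathbb E[\tau(\psi_0)|\psi_0|]\le(\lambda+\delta')\sqrt s.$$

By (5), $\mathbb E\sum_kw_k|\psi_k|^2=s$, so the term containing $G$ is at most $\sqrt{2s}$. Therefore

$$(\lambda-\delta')\sqrt s\le(\lambda+\delta')\sqrt{2\log n}+3,$$

and $s\le(2+o(1))\log n$. Together with Step 1, this gives $|\psi_0|^2/(2\log n)\to1$ in $L^1$.

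*Step 3: the mean of $w_0$.* Outside $A_{1/2}$ we have $|\psi_0|^2>\log n$. By (15), for small $\delta'$,

$$0\le\mathbb E[\lambda+\delta'-\tau]\le P(A_{1/2})+2\delta's/\log n\to0.$$

Hence $\omega\to1-\lambda$.

*Step 4: the law of $w_0$.* Let $Y=\mathbb E[w_0(1-w_0)|\psi_0|^2]$. Integration by parts gives $\mathbb E[w_0\langle\varepsilon,\psi_0\rangle]=Y-Q_1$, where

$$Q_1=K\,\mathbb E\int\frac{q_0^2q_1}{S^2}\langle\psi_0,\psi_1\rangle\,dz=K\iint\pi^{K-1}\langle tf_2,f_1\rangle\,dt\,dz.$$

By Cauchy–Schwarz, $Q_1^2\le QQ_2$, where

$$Q_2=K\iint\pi^{K-1}t^2|f_2|^2\,dt\,dz=2K\,\mathbb E\int\frac{q_0^2q_1^2}{S^3}\langle\psi_0,\psi_1\rangle\,dz.$$

Using $2\langle\psi_0,\psi_1\rangle\le|\psi_0|^2+|\psi_1|^2$ and symmetry,

$$Q_2\le2\,\mathbb E\Big[w_0\sum_{k\ge1}w_k^2\,|\psi_0|^2\Big]\le2Y.$$

Thus $Y\le\sqrt s+\sqrt{2QY}$. This implies $Y\le2\sqrt s+2Q$, which is $o(\log n)$ by (15) and Step 2. Consequently

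$$\mathbb E[w_0(1-w_0)]\le P(A_{1/2})+Y/\log n\to0.$$

With Step 3, this proves the Bernoulli limit.

**Part (i).** Now $|\psi|\le B$ almost surely for a constant $B$, and $Q\to0$ by (15).

*Step 1: orthogonality.* Rescaling $t$ by $\gamma(z)$ in (13) gives

$$Q=K\int_0^\infty\|Z_t\|_{L^2(\gamma)}^2\,dt,\qquad Z_t=\Big(\int e^{-t\ell_\psi}d\mu\Big)^{(K-1)/2}\int\psi\,\ell_\psi e^{-t\ell_\psi}d\mu.$$

By Jensen's inequality and $1-e^{-u}\le u$,

$$|Z_t-Z_0|\le tB\int\ell_\psi\Big(\ell_\psi+K\int\ell_{\psi'}\,\mu(d\psi')\Big)\mu(d\psi)\le tBn\int\ell_\psi^2\,d\mu.$$

Since $\|\ell_\psi^2\|_{L^2(\gamma)}=e^{3|\psi|^2}$, we have $\|Z_t-Z_0\|\le B't$ with $B'=Bne^{3B^2}$. Hence

$$Q\ge\int_0^\infty(\|Z_0\|-B't)_+^2\,dt=\frac{\|Z_0\|^3}{3B'}.$$

All moments $\mathbb E\langle\psi_0,\psi_1\rangle^j=|\mathbb E\psi_0^{\otimes j}|^2$ are nonnegative. Therefore

$$\mathbb E\langle\psi_0,\psi_1\rangle^2\le\mathbb E\big[\langle\psi_0,\psi_1\rangle e^{\langle\psi_0,\psi_1\rangle}\big]=\|Z_0\|^2\to0.$$

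*Step 2: equal radii.* Pass to a subsequence along which the law of $|\psi_0|^2$ converges to some $\nu$. The quantity $\mathbb E[1-w_0\mid\psi_{0:K}]$ is a continuous function of the Gram matrix, which ranges over a compact set. By Step 1, $\mathbb E|\tau(\psi_0)-T(|\psi_0|^2)|\to0$, where

$$T(u)=\mathbb E\frac{L_0(u)\,S'}{L_0(u)+S'},\qquad S'=\sum_{k=1}^KL_k(u_k).$$

Here the $u_k$ are independent with law $\nu$, and $L_k(u)=e^{W_k(u)-u/2}$ for independent Brownian motions $W_k$.

Each $L_k$ is a martingale with nondegenerate increments, and $ab/(a+b)$ is strictly concave in each argument. Thus $T$ is strictly decreasing. For the same reason $m_K$ is strictly decreasing, and $m_K(u)\le\sqrt K\,\mathbb E\sqrt{L_0(u)}=\sqrt Ke^{-u/8}\to0$.

Passing to the limit in (14) and (15) gives $T\le\lambda$ $\nu$-almost surely and $\int(\lambda-T(u))\,u\,\nu(du)=0$. There are two cases.

- If $\nu=\delta_0$, then $K/(K+1)=T(0)\le\lambda$, so $s_K=0$.
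- Otherwise $T(u)=\lambda$ for $\nu$-almost every $u>0$. The mass of $\nu$ on $(0,\infty)$ then sits at a single point $u^*$. There is no mass at $0$, because $T(0)>T(u^*)=\lambda$. Hence $m_K(u^*)=T(u^*)=\lambda$, and $u^*=s_K$.

In both cases $\nu=\delta_{s_K}$. This proves (i) and gives $\omega\to1-m_K(s_K)=\max\{1-\lambda,1/n\}$.

Finally, every subsequence has a further subsequence along which $K$ is constant or tends to infinity. This proves (4). □

To justify the remark in Section 6, suppose $\nabla^2V\succeq\lambda I$. Then (11), and (12) with $\beta=1$, give $\lambda s\le\operatorname{tr}M\le d$. By (16) with $\eta=1/2$ and Markov's inequality, $\omega\le d/(\lambda\log n)+n^{-1/4}+n^{-1/64}$.

*Proof of Theorem 3.* It suffices to establish (14). Center at the posterior mean and whiten by $\xi$. Write $\xi_j=\xi_{jj}$. The Hessian of $V$ is now $\xi^{1/2}\Lambda\xi^{1/2}$, whose diagonal entries are $\xi_j$. The second moment of $\mu$ is finite because $\mathbb EV<\infty$.

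Multiply the conditional standard deviation in coordinate $j$ by $e^t$. At $t=0$, this changes $V$ at rate $\xi_j-1$. Its effect on the regularizer equals that of multiplying every $\psi_{kj}$ by $e^{-t}$, which is at rate $-\mathbb E[\psi_{0j}(\psi_{0j}-\bar\psi_j)]=-M_{jj}$. Stationarity therefore means

$$D_j:=M_{jj}=1-\xi_j.$$

In particular $\xi\preceq I$, so the ordered relative curvatures are at most the ordered eigenvalues of $\Lambda$. Now (2) gives the first half of (14). By (16) it follows that $s\to\infty$.

Inequality (12) with $\beta=1$ gives

$$\xi_j\ge\mathbb E[w_0\varepsilon_j^2]\ge(\omega/2)^2\big(\omega-P(|\varepsilon_j|\le\omega/2)\big)\ge\omega^3/8.$$

Thus the $\xi_j$ are bounded away from zero, uniformly in $j$.

Let $c_j=\mathbb E\psi_{0j}^2$, so that $\sum_jc_j=s$. Applying (12) with $\beta=c_j/(1+c_j)$ and using $1-w_0\le1$ gives $D_j\le c_j/(1+c_j)$. Equivalently,

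$$\Gamma_j:=\xi_jc_j-D_j\ge0.$$

By (11),

$$\sum_jD_j=\operatorname{tr}M\ge(\lambda-o(1))\sum_j\xi_jc_j.\tag{17}$$

Now apply (12) with $\beta=D_j$. The residual is $u_j=\xi_j\psi_{0j}-D_j\varepsilon_j$, and

$$\mathbb Eu_j^2=\xi_j^2c_j+D_j^2=D_j+\xi_j\Gamma_j=\xi_jc_j-D_j\Gamma_j.$$

Given $\psi_0$, the $u_j$ are independent, and $\mathrm{Var}(u_j^2\mid\psi_0)\le4\,\mathbb E[u_j^2\mid\psi_0]$. Take any weights $b_j\in[0,1]$. Separating $\sum_jb_ju_j^2$ into its conditional mean and its fluctuation gives

$$\sum_jb_jD_j\le(\lambda+\delta')\sum_jb_j\,\mathbb Eu_j^2+2\sqrt s.\tag{18}$$

With $b_j=1$, comparison with (17) gives $\sum_jD_j\Gamma_j=o(s)$. With $b_j=D_j$, inequality (18) gives

$$(1-\lambda-\delta')\sum_jD_j^2\le\sum_jD_j\Gamma_j+2\sqrt s=o(s).$$

Hence

$$s-\sum_j\xi_jc_j=\sum_jD_jc_j=\sum_j\frac{D_j(D_j+\Gamma_j)}{\xi_j}=o(s).$$

Substituting in (17) gives the second half of (14). □

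*Proof of Proposition 1.* We treat the three claims in turn.

*Divergence.* Keep $\mu$ fixed, and let $\omega_m$ be the expected self-weight with $m$ fresh samples. The formula $\omega_m=\mathbb E\int_0^\infty q_0e^{-tq_0}\pi(z,t)^m\,dt$ shows that $\omega_m$ is convex in $m$. By (5),

$$K(\omega_{K-1}-\omega_K)=\mathbb E\sum_{k\ge1}\frac{w_0w_k}{1-w_k}=\mathbb E\sum_{k\ne l}\frac{w_l^2w_k}{1-w_k}.$$

The terms with $w_k\le1/2$ sum to at most $2\sum_lw_l^2(1-w_l)$. An index with $w_k>1/2$ contributes at most $w_k(1-w_k)\le2w_k^2(1-w_k)$. By (5) again, the right side is at most $4\,\mathbb E[w_0(1-w_0)]$, which tends to zero. Convexity now gives $\omega_{jK}\ge1-\lambda-o(1)$ for every fixed integer $j\ge1$.

Apply (6) with $jK$ fresh samples, $f=h$ and $c=j^{-1/2}$. This gives

$$P\big(q_0>\sqrt j\,Kh(z)\big)\ge1-\lambda-j^{-1/2}-o(1).$$

We have $\mathcal L-\underline{\mathcal L}_K=\mathbb E\log(S/(nh))$ and $S\ge q_0$. The negative part of the logarithm has expectation at most $\mathbb E[nh/S]\le1$. Thus

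$$\liminf(\mathcal L-\underline{\mathcal L}_K)\ge\tfrac12(1-\lambda-j^{-1/2})\log j-1.$$

Letting $j\to\infty$ proves the claim.

*Fixed $K$.* With $\psi^*=0$, the proof of Theorem 2(i) gives

$$\mathrm{KL}(h\|\gamma)\le\log\int h^2/\gamma=\log\mathbb Ee^{\langle\psi_0,\psi_1\rangle}\to0.$$

Up to this error, the two gaps equal

$$\mathbb E\log\Big(\frac1n\sum_{k\ge0}\ell_{\psi_k}(z)\Big)\qquad\text{and}\qquad-\mathbb E\log\Big(\frac1K\sum_{k\ge1}\ell_{\psi_k}(z)\Big).$$

Their conditional expectations given $\psi_{0:K}$ are continuous functions of the bounded Gram matrix. At $s_KI$ these functions equal $a_K$ and $b_K$.

*Large $K$.* Parameterize $s$ by $u=(s/2-\log K)/\sqrt s$, which is increasing in $s$. Let $R=e^{\sqrt s(g+u)}$, where $g$ is an independent standard normal. Then $R$ has the law of $L_0/K$ after size-biasing by $L_0$. Hence

$$m_K(s)=\mathbb E\frac{\bar L_K}{R+\bar L_K},\qquad\mathbb E[\bar L_{K+1}\log\bar L_{K+1}]=\mathbb E\log(R+\bar L_K)+\log\frac K{K+1}.\tag{19}$$

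Suppose $u$ converges to a finite limit $u_\infty$, so that $s\sim2\log K$. Let $L'_k=L_k1\{L_k\le K\}$. Size-biasing gives $\mathbb EL_k'=\Phi(-u)$ and

$$KP(L_k>K)=\mathbb E[R^{-1};R>1]\le\frac1{\sqrt{2\pi s}},\qquad\frac{\mathbb E(L_k')^2}K=\mathbb E[R;R\le1]\le\frac1{\sqrt{2\pi s}}.$$

By Chebyshev's inequality, $\bar L_K\to\Phi(-u_\infty)$ in probability. By (19), $m_K(s)\to\Phi(-u_\infty)$. Since $m_K$ is monotone, the value of $u$ at $s=s_K$ must tend to $\zeta$. From now on $s=s_K$, and so $\bar L_K\to\lambda$ in probability.

We next check uniform integrability of $\log\bar L_K$. Its positive part is controlled by $\mathbb E\bar L_K=1$. For the negative part, we use the following inequality for independent nonnegative variables $X_k$ and $t>0$ (Maurer, 2003):

$$P\Big(\sum_k(X_k-\mathbb EX_k)\le-t\Big)\le\exp\Big(-\frac{t^2}{2\sum_k\mathbb EX_k^2}\Big).$$

Applied to $L'_k$, it gives $P(\bar L_K\le\lambda/2)\le e^{-c\sqrt s}$ for some $c>0$ and all large $K$. The arithmetic–geometric mean inequality bounds the $L^2$ norm of $(\log\bar L_K)_-$ by $s/2+\sqrt s$. By Cauchy–Schwarz, the contribution of $\{\bar L_K\le\lambda/2\}$ vanishes. Thus $\log\bar L_K\to\log\lambda$ in $L^1$, and $b_K\to\log(1/\lambda)$.

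Finally, $|\log(R+\bar L_K)-(\log R)_+|\le\log2+|\log\bar L_K|$. By (19),

$$a_K=\sqrt s\;\mathbb E(g+u)_++O(1)\sim\big[\zeta\Phi(\zeta)+\varphi(\zeta)\big]\sqrt{2\log K}.\qquad\square$$

*Proof of Proposition 2.* We have $V(\psi)=\mathbb EU(\psi+\varepsilon)+\text{const}$. Integration by parts, (11) and (9) give

$$\Theta=\mathbb E[\nabla V(\psi_0)\psi_0^\top]+\mathbb E\nabla^2V(\psi_0)=M+\mathbb E\nabla^2V(\psi_0)\succeq I-\mathbb E[w_0\varepsilon\varepsilon^\top].$$

In particular, $\Theta$ is symmetric. For a unit vector $v$, let $g=\langle v,\varepsilon\rangle$. For every $t\ge0$,

$$\mathbb E[w_0g^2]\le\omega t+\mathbb E(g^2-t)_+\le\omega t+2e^{-t/2}.$$

Taking $t=2\log(1/\omega)$ gives the first bound.

For the second, write $\mathbb E[w_0\varepsilon\varepsilon^\top]=\omega I+A$. Then

$$\|A\|_F^2=\mathrm{Cov}(w_0,\varepsilon^\top A\varepsilon)\le\tfrac12\cdot\sqrt2\,\|A\|_F,$$

so $\|A\|_F^2\le1/2$. In an eigenbasis of $\Theta$ we have $1-\omega-\theta_j\le A_{jj}$, which gives the claim.

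By (8) and (5), $\mathbb E_h\nabla U=\mathbb E[\psi_0-\bar\psi]=0$. For a Gaussian posterior, this says that $h$ has the correct mean. Then $\Theta=\Sigma^{-1}\mathrm{Cov}_h(z)$, which has the same eigenvalues as $\Sigma^{-1/2}\mathrm{Cov}_h(z)\Sigma^{-1/2}$. The covariance bound follows from the bound on $\min_j\theta_j$. □
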